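# Honest Inference for Individual Mediation Effects in Sparse High-Dimensional Causal Graphical Models: A Graphical Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study individual mediation effects in high-dimensional linear structural equation models with an unknown graph. Because these effects are not identifiable in general, Chakrabortty, Nandy and Li replaced them by averages over a Markov equivalence class, and assumed that the class is recovered exactly. We determine when the *true* effects admit uniformly valid and informative inference. Call a mediator *anchored* if no adjacent mediator shares with it a parent that is the treatment or a descendant of the treatment. We construct simultaneous confidence intervals that are valid over well-conditioned models of bounded mediator degree. Edges may be arbitrarily weak, and a faithfulness condition is imposed only on cycles of length three and four. For anchored mediators the intervals have length $O(\sqrt{\log p/n})$, uniformly in the edge weights. For every other mediator, no valid interval shrinks uniformly. Under a bounded spectrum, the whole vector of anchored effects is estimated at the same rate in Euclidean norm, and this rate is minimax optimal. The key fact is that the uncertainty about a mediator's equation is at most inversely proportional to the effect of the treatment on that mediator.

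## 1. Introduction

A genetic variant affects a phenotype, and thousands of gene expression levels may transmit the effect. To choose genes for knockout experiments, one would like to know how much of the effect passes through each. In a linear structural equation model (LSEM) this *individual mediation effect* is a product $\eta_j=\theta_{tj}\theta_{jp}$. The first factor is the total effect of the treatment $X_t$ on the mediator $X_j$, and is easy to estimate. The second is the total effect of $X_j$ on the response $X_p$, and depends on an unknown directed acyclic graph (DAG).

Chakrabortty, Nandy and Li (2018), henceforth CNL, adapted the IDA method of Maathuis et al. (2009) to this problem. Their estimator, MIDA, averages the possible values of $\theta_{jp}$ over the Markov equivalence class of the mediators' DAG; see also Wei et al. (2024). Two gaps remain. The resulting intervals cover the average and not $\eta_j$. The theory also assumes that the equivalence class is recovered exactly. Standard guarantees for this require strong faithfulness (Kalisch and Bühlmann, 2007), which excludes weak edges and much else (Uhler et al., 2013).

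These gaps are hard to close, because total effects have no uniformly consistent estimator under ordinary faithfulness (Robins et al., 2003). Spirtes and Zhang (2014) obtain uniform consistency under $k$-triangle-faithfulness, but allow the answer "unknown". Chang et al. (2024) and Kang et al. (2026) account for graph uncertainty by resampling, and Gradu et al. (2022) cover a target defined by the selected graph. Equal error variances make the DAG identifiable and have been used for inference (Strieder et al., 2021; Shi and Li, 2022).

The closest work is Zhao (2026), who classifies a weak edge by whether it forces honest intervals for a total effect to be long. For general graphs that analysis is local around a generic distribution, with one or two weak edges and a known superset of the skeleton. In a four-variable model, Zhao finds a length term inversely proportional to the strength of the edge that orients the graph.

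**Our contributions.** We show that an inverse law of this kind holds as an upper bound on unknown high-dimensional graphs with any number of weak edges. The relevant strength is $\theta_{tj}$ (Theorem 5.1), so it cancels in the product $\eta_j$. This has three consequences.

1. There are simultaneous honest intervals for the true mediation effects, of length $O(\sqrt{\log p/n})$ at every anchored mediator (Theorem 4.1).
2. Anchoring is necessary and sufficient for an honest interval to shrink uniformly over the weights of a given graph (Corollary 4.1).
3. The minimax Euclidean rate for the anchored effects is $\sqrt{\log p/n}$, the same as when the mediators are known not to affect each other (Theorem 4.3).

Neither $\theta_{jp}$ nor the target of MIDA can be estimated uniformly, even on forests (Example 2.1). At anchored mediators, the true effect is therefore an easier target than its identifiable substitute.

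Orienting edges away from a known source is an old idea (Meek, 1995; Bang and Didelez, 2023), and we borrow the word "anchor" from genetics (Aten et al., 2008). Under exact faithfulness, identifiability of anchored effects follows from those orientation rules. Our contribution is the uniform theory, in a setting where the graph cannot be recovered.

*Organization.* Section 2 gives the setup, Section 3 the procedure, and Section 4 its guarantees and the lower bounds. Section 5 contains the deterministic stability theorem and Section 6 a discussion. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Graph Terminology

Paths and cycles are taken in the skeleton. A cycle is *short* if it has three or four edges. A path $u-w-v$ is a *collider* if $u\to w\leftarrow v$. A set $S$ not containing $u,v$ *opens* this path if either the path is a collider and $w\in S$, or it is not and $w\notin S$. A one-edge path is opened by every set. Two vertices are *moral neighbours* if they are adjacent or have a common child. We write $\mathrm{Pa}(v)$ for the parents of $v$.

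The *weight* of an edge is the absolute value of its coefficient. The weight $\mathrm{wt}(\pi)$ of a path is the product of its edge weights.

### 2.2. Problem Setup

We observe $n$ independent copies of $(X_1,\dots,X_p)$ from an acyclic LSEM
$$X_v=\mu_v+\sum_u b_{uv}X_u+\epsilon_v ,$$
with independent centred errors of variances $\sigma_v^2$. As in CNL, the covariates $X_1,\dots,X_{t-1}$ come first in the causal order. They are followed by the treatment $X_t$, the mediators $X_j$ for $j\in M=\{t+1,\dots,p-1\}$ in unknown order, and the response $X_p$.

The total effect $\theta_{uv}$ is the sum, over directed paths from $u$ to $v$, of the products of the coefficients. The part of $\theta_{tp}$ that is removed by holding $X_j$ fixed is $\eta_j=\theta_{tj}\theta_{jp}$ (CNL, Proposition 2.1).

Let $V=\{t\}\cup M$, and let $G_0$ be the DAG induced on $V$. It includes the treatment but not the response. The residuals of $(X_t,\dots,X_p)$ on the covariates follow the same LSEM with the covariates deleted. Let $\Sigma$ be their covariance matrix, with partial correlations $\rho_{uv|S}$. Put $\Omega=(\Sigma_{VV})^{-1}$ and $g_u=\Sigma_{up}-\Sigma_{ut}\Sigma_{tp}/\Sigma_{tt}$, so that $g_t=0$. Since $\theta_{uv}=\mathrm{Cov}(\epsilon_u,X_v)/\sigma_u^2$,
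$$\theta_{tj}=\Sigma_{tj}/\Sigma_{tt},\qquad \theta_{jp}=\sigma_j^{-2}\Big(g_j-\sum_{u\in V}b_{uj}g_u\Big).\tag{2.1}$$
Let $\gamma_j$ be the maximum of $|g_u|$ over $u=j$ and the moral neighbours of $j$ in $G_0$.

**Definition 2.1.** A *treated triangle at $j$* is a triple $z,j,u$ in $V$ such that $z\to j$, $z\to u$, $u$ is adjacent to $j$, and $z$ is $t$ or a descendant of $t$. The mediator $j$ is *anchored* if there is no treated triangle at $j$. Let $\Delta_j$ be the maximum, over treated triangles at $j$, of the smallest of the three edge weights, with $\Delta_j=0$ if $j$ is anchored.

In CNL's simulation design the mediator graph has mean degree $d\in[3,4]$, and the treatment hits each mediator with probability $0.2$. The limiting fraction of anchored mediators is then $1-0.2(1-e^{-0.2d})$, or about 90%.

**Example 2.1.** Let $t=1$ and $p=5$, with standard normal errors, sources $X_1,X_4$, and
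$$X_2=aX_1+\epsilon_2,\qquad X_3=\tfrac12X_2+hX_4+\epsilon_3,\qquad X_5=\tfrac12X_3+\epsilon_5 .$$
All mediators are anchored, and $\eta_2=a/4$.

If $h\ne0$, the collider at $3$ orients the mediator graph, and the target of MIDA is $a/4$. If $h=0$, MIDA averages over both orientations of $2-3$, and its target is $a/8$. This target is discontinuous in the distribution, so it has no uniformly consistent estimator. If $a=h=0$, the edge $2\to3$ can be reversed without changing the distribution, so $\theta_{25}$ has none either.

### 2.3. Assumptions

Fix an integer $q\ge1$ and constants $\kappa\ge1$ and $0<k\le1$.

**Assumption 2.1** (Sub-Gaussian errors). $\|\epsilon_v\|_{\psi_2}\le\kappa$ for all $v$.

**Assumption 2.2** (Sparsity). Each mediator has at most $q$ neighbours in $G_0$.

**Assumption 2.3** (Eigenvalues). The principal submatrices of $\Sigma$ of order at most $2q^2+2$ have eigenvalues in $[1/\kappa,\kappa]$.

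**Assumption 2.4** (Faithfulness on short cycles). Let $\pi$ be a path from $u$ to $v$ with one or two edges that is contained in a short cycle of $G_0$. Then $|\rho_{uv|S}|\ge k\,\mathrm{wt}(\pi)$ for every $S\subseteq V\setminus\{u,v\}$ of size at most $q^2$ that opens $\pi$.

Let $\mathcal M$ be the class of models that satisfy these four assumptions. The treatment may have any number of children, and the response any number of parents. There is no lower bound on the edge weights.

Assumption 2.4 is modelled on the $k$-triangle-faithfulness of Spirtes and Zhang (2014), and extends that requirement to two-edge paths and four-cycles. It is vacuous if $G_0$ has no short cycle. Every faithful Gaussian model satisfies it for some $k>0$.

## 3. Estimating Individual Mediation Effects

Let $\hat\Sigma$ be the sample covariance matrix of the least-squares residuals of $(X_t,\dots,X_p)$ on the covariates and an intercept. All regressions, and the quantities $\hat\rho$, $\hat g$ and $\hat\theta_{tj}$, are computed from $\hat\Sigma$.

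### 3.1. Admissible Local Graphs

Suppose we have an estimate $\hat\Omega$ of $\Omega$ and an undirected screening graph $H$ on $V$. Fix $j\in M$. Let $U_m$ consist of $t$ and the mediators within distance $m$ of $j$ in $H-t$.

A *candidate* for $j$ is a DAG $G$ on $U_{12}$, together with a topological order starting at $t$. Its skeleton must be contained in $H$, and each mediator must have at most $q$ neighbours.

For each mediator $v\in U_{12}$, regress $X_v$ on its parents in $G$. This gives coefficients $\hat b_{uv}$, a residual variance $\hat\sigma_v^2$ and fitted path weights $\widehat{\mathrm{wt}}$. With $e_v$ the coordinate vectors, put
$$\ell^v=\hat\sigma_v^{-1}\Big(e_v-\sum_{u\in\mathrm{Pa}(v)}\hat b_{uv}e_u\Big).$$

**Definition 3.1.** A candidate is *$\lambda$-admissible* if the following hold.

- **(C1)** $|\hat\Omega_{uv}-\sum_c\ell^c_u\ell^c_v|\le\lambda$ for distinct $u,v\in U_{10}$.
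- **(C2)** $|(\hat\Sigma\ell^v)_u|\le\lambda$ for $u,v\in U_{10}$ with $u$ preceding $v$.
- **(C3)** $|\hat\rho_{uv|S}|\ge k\,\widehat{\mathrm{wt}}(\pi)-\lambda$ for all $\pi,S$ as in Assumption 2.4, with $G_0$ replaced by $G[U_{10}]$ and $V$ by $U_{10}$.

The population version of (C1) is the usual formula for the precision matrix of an LSEM; see, e.g., Loh and Bühlmann (2014).

### 3.2. The Confidence Intervals

Fix a level $\alpha\in(0,1)$ and a tuning constant $A$. Put $r_n=\sqrt{\log(p/\alpha)/n}$ and $\lambda=A^2r_n$.

**Algorithm 3.1.**

1. For each mediator $v$, find the best least-squares regression of $X_v$ on at most $q^2$ other variables in $V$. For $u<v$, let $\hat\Omega_{uv}=\hat\Omega_{vu}$ be minus the coefficient of $X_u$ divided by the residual variance.
2. Join $u$ and $v$ in $H$ if $|\hat\Omega_{uv}|>Ar_n$.
3. For each $j$ and each $\lambda$-admissible candidate $G$ for $j$, compute $\hat\beta_G=\ell^j_j\sum_u\ell^j_u\hat g_u$.
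4. Let $J_j$ be the union over these $G$ of the sets $\{xy:|x-\hat\theta_{tj}|\le\lambda,\ |y-\hat\beta_G|\le\lambda\}$. Return the convex hull $I_j$ of $J_j$, and the point $\hat\eta_j$ of $I_j$ nearest to zero.

We return $I_j=\mathbb R$ if a regression is singular, if some mediator has more than $q^2$ neighbours in $H$, or if no candidate is admissible. The size of $U_{12}$ is then bounded in terms of $q$, so the running time is polynomial in $n$ and $p$ for fixed $q$.

## 4. Uniform Inference in High-Dimensional Settings

**Theorem 4.1** (Honest intervals). *There are $A_0,c_0>0$, depending only on $(q,\kappa,k,t)$, with the following property. If $A\ge A_0$ and $r_n\le c_0$, then under every model in $\mathcal M$, with probability at least $1-\alpha$, all $j\in M$ satisfy*
$$\eta_j\in I_j,\qquad |I_j|\le C\big\{r_n|\theta_{tj}|+(r_n+\Delta_j)(r_n+\gamma_j)\big\}.\tag{4.1}$$
*Here $C$ depends only on $(q,\kappa,k,t,A)$. In particular $|I_j|=O(r_n)$ uniformly over anchored mediators.*

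**Remark 4.1.** CNL point out that their multiple testing guarantees do not extend to the set of true mediators. By Theorem 4.1, selecting $\{j:0\notin I_j\}$ controls the familywise error rate for that set. On the same event it finds every anchored mediator whose effect exceeds the length bound in absolute value.

Call an interval *honest* if it covers $\eta_j$ with probability at least $1-\alpha$ under every model in $\mathcal M$. Let $G$ be a DAG on $V$ in which $t$ is a source and the mediators have degree at most $q$. Write $\mathcal M(G)$ for the models in $\mathcal M$ whose graph $G_0$ is a subgraph of $G$.

**Theorem 4.2** (Necessity of anchoring). *Let $\kappa\ge60$ and $k\le1/5$. Suppose that $G$ has a treated triangle $z,j,u$ at $j$, and a directed path of length $d\ge0$ from $t$ to $z$. For each $h\in(0,1/2]$ there is a Gaussian model in $\mathcal M(G)$ with $\Delta_j\le h$ under which, for every $n$, every honest interval has length at least $2^{-d-3}h$ with probability at least $1-2\alpha$.*

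So the term $\Delta_j$ in (4.1) cannot be removed. Let $L_n(G,j)$ be the infimum of all $L$ for which some honest interval has length at most $L$, with probability at least $1-\alpha$, throughout $\mathcal M(G)$. Anchoring passes to subgraphs, so the two theorems give our main result.

**Corollary 4.1** (Dichotomy). *Let $\kappa\ge60$, $k\le1/5$ and $\alpha<1/3$.*

1. *If $j$ is anchored in $G$, then $L_n(G,j)\le Cr_n$ whenever $r_n\le c_0$. The constant does not depend on $G$ or $p$, and Algorithm 3.1 attains the bound without knowing $G$.*
2. *If $j$ is not anchored in $G$, then $\inf_nL_n(G,j)>0$.*

The next result assumes no sparsity of the vector $\eta$.

**Theorem 4.3** (Minimax rate).

1. *If also $\|\Sigma\|_2\le\kappa$, then on the event of Theorem 4.1,*
$$\sum_{j\ \mathrm{anchored}}(\hat\eta_j-\eta_j)^2\le C\,\frac{\log(p/\alpha)}{n}.$$
2. *Let $\kappa\ge60$ and $n^2\le p\le e^n$, with $n$ sufficiently large. For every estimator $\tilde\eta$ there is a Gaussian model in $\mathcal M$, with $\|\Sigma\|_2\le\kappa$ and no edges between mediators, under which $\|\tilde\eta-\eta\|_2\ge\frac1{250}\sqrt{\log p/n}$ with probability at least $1/2$.*

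When no edge is weak, the method also localizes the effects of unanchored mediators at least as well as CNL's set of possible values does. The *global version* of Algorithm 3.1 replaces $U_{10}$ and $U_{12}$ by $V$.

**Proposition 4.1.** *Theorem 4.1 also holds for the global version. Suppose that all edge weights of $G_0$ exceed a sufficiently large multiple of $\sqrt{r_n}$. Then on the same event, for all $j$, every point of $J_j$ is within $Cr_n$ of the value of $\eta_j$ under some DAG that is Markov equivalent to $G_0$ and has $t$ as a source.*

### 4.1. Discussion on Assumption 2.4

Some restriction is needed on both kinds of short cycle. For triangles, take Example 2.1 with $h=0$ and $a\neq0$. The complete DAG with order $1,3,2$ generates the same distribution and gives $\eta_2=0$.

For four-cycles, let $(X_2,X_3,X_4)$ given $X_1$ be Gaussian with mean $(\frac12,\frac14,\frac12)X_1$ and covariances $2^{-|u-v|}$, and let $X_5=X_4+\epsilon_5$. This distribution is generated both by $1\to2\to3\to4\leftarrow1$ and by its mirror image. Neither graph has a triangle, yet $\eta_2$ is $1/8$ in one and $0$ in the other. Raskutti and Uhler (2018) use a four-cycle in a similar way.

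## 5. Stability of Approximate DAG Representations

The following deterministic result drives all the upper bounds. For candidates $G$ and $G'$, let $x_{uv}$ and $x'_{uv}$ be the fitted edge weights. They are symmetric in $u,v$ and zero for nonadjacent pairs. Primes always refer to $G'$.

**Theorem 5.1.** *Suppose that every mediator has at most $q^2$ neighbours in $H$, and that $\hat\Sigma$ satisfies Assumption 2.3 with $2\kappa$ in place of $\kappa$. Let $G,G'$ be $\lambda$-admissible candidates for $j$, where $\lambda>0$ is arbitrary. There is $C=C(q,\kappa,k)$ such that the following hold.*

1. *$x_{uj}\le C(x'_{uj}+\lambda)$ for all $u$.*
2. *If $u-j-v$ is a path in both graphs and a collider in exactly one, then $x_{uj}x_{jv}\le C(x_{uv}+\lambda)$.*
3. *Let $N$ be a set of mediators that is closed under taking parents in $G$, with $|\hat\Sigma_{tv}|\le\lambda$ for $v\in N$. If $N$ contains every common parent in $G$ of $j$ and a neighbour of $j$, then*
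$$|\hat\Sigma_{tj}|\;\|\ell^j-\ell'^j\|_\infty\le C\lambda .\tag{5.1}$$

Parts 1 and 2 are quantitative forms of "same skeleton and same v-structures". They allow strong edges at $j$ to be reversed, so $\ell^j$ and $\ell'^j$ may be far apart. Part 3 says that this can happen only when the treatment barely reaches $j$.

## 6. Discussion

The only graphical obstruction to uniform inference on an individual mediation effect in $\mathcal M$ is a treated triangle at that mediator. Elsewhere, weak edges and unresolved orientations do not affect the rate, although they can prevent uniform inference on the total effect $\theta_{jp}$.

There are several limitations. We keep $q$ fixed, whereas CNL let it grow, and the constant in Theorem 5.1 comes from a compactness argument. The tuning depends on the constants of the class. The local enumeration proves that polynomial time is possible, but is not meant as a practical implementation. The factor $\sqrt{\log p}$ is necessary for the whole vector, but we do not know whether it is necessary for one prespecified mediator. As in CNL's main results, hidden confounders are excluded.

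## Appendix: Proofs of All Results

We repeatedly use the omitted-variable formula. For $D\subseteq P$, the coefficients of the regressions of one variable on $P$ and on $D$ satisfy
$$\hat b^D=\hat b^P_D+\hat\Sigma_{DD}^{-1}\hat\Sigma_{D,P\setminus D}\,\hat b^P_{P\setminus D}.\tag{A.1}$$
Under the eigenvalue bounds, dropping regressors therefore changes the coefficients, the residual variance and the vector $\ell$ by at most a constant times the largest dropped coefficient.

### A.1. Proof of Theorem 5.1

Suppose that one of the three bounds fails for every $C$. Take a sequence of instances along which the ratio of its two sides diverges. The left sides are bounded, so $\lambda\to0$. Since $|U_{12}|$ is bounded, we may assume that the local graphs, their orders and $N$ are the same throughout the sequence.

For nonnegative sequences write $a\lesssim b$ if $a=O(b)$, $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\gg b$ if $b/a\to0$. Along a subsequence, either $a\lesssim b$ or $a\gg b$. We use this finitely many times without comment. The eigenvalue bounds give $x_{uv}\lesssim1$, $\ell^v_v\asymp1$, and $|\ell^v_u|\asymp x_{uv}$ for $u\in\mathrm{Pa}(v)$.

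An edge or path is *visible* if its weight is $\gg\lambda$. A *link* of a pair $\{u,v\}$ is the edge $uv$ or a path $u\to c\leftarrow v$. Each link contributes one term to the sum in (C1), of the order of its weight. Two links of the same pair form a short cycle.

The next four facts also hold with the two graphs exchanged. They and Lemma A.1 apply to vertices in $U_8$, since the cycles and parent sets involved then lie in $U_{10}$.

**(F1)** If $u$ precedes $v$ in $G$, put $S_{uv}=S_{vu}=\mathrm{Pa}(v)\setminus\{u\}$. Then $|\hat\rho_{uv|S_{uv}}|\lesssim x_{uv}+\lambda$. For nonadjacent pairs this follows from (C2). For adjacent pairs, the partial correlation is a bounded multiple of $\hat b_{uv}$. Moreover, the middle vertex of a path $u-w-v$ of $G$ lies in $S_{uv}$ exactly when the path is not a collider.

Call an edge of $G$ *bad* if $x_{uv}\gg x'_{uv}+\lambda$, and define bad edges of $G'$ symmetrically. A visible edge that is not bad is present in the other graph, with weight of at least the same order.

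**(F2)** A bad edge lies on no short cycle of its graph. Indeed, for an edge on a short cycle of $G$, (C3) with $S=S'_{uv}$ and (F1) give $x_{uv}\lesssim x'_{uv}+\lambda$. Hence a link containing a bad edge is the only link of its pair in that graph.

**(F3)** If a visible link is the only link of its pair in $G$, then the pair has a link in $G'$ with weight of at least the same order. This holds because the two sums in (C1) differ by at most $2\lambda$.

**(F4)** If $u\to c\leftarrow v$ is visible in $G$, then either both its edges are present in $G'$, or $\{u,v\}$ has a link in $G'$. If neither edge is bad we are in the first case. Otherwise (F2) and (F3) give the second.

**Lemma A.1.** *If $u-w-v$ is a path in both graphs and a collider in exactly one, then*
$$\min(x_{uw}x_{wv},\,x'_{uw}x'_{wv})\lesssim\lambda+x_{uv}+x'_{uv}.$$

*Proof.* Say the path is a collider in $G$. By (F1), $S'_{uv}$ opens it in $G$ and $S_{uv}$ opens it in $G'$. If it lies on a short cycle of either graph, (C3) and (F1) give the claim. Otherwise it is the only link of $\{u,v\}$ in $G$, and the pair has no link in $G'$. By (F3) it is then not visible in $G$. ∎

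**Lemma A.2.** *No edge within $U_3$ is bad.*

*Proof.* Every vertex used below is $t$ or is within distance three of the head of the edge in question. So the facts above apply.

*Step 1: the apex of a bad edge.* Let $uv$ be bad in $G$, with either orientation. By (F2) and (F3) the pair has a link in $G'$ of weight $\gtrsim x_{uv}$. By badness this link is not an edge, so it is a path $u\to c\leftarrow v$. Call $c$ the *apex*, and call the two edges the *legs* at $u$ and at $v$.

Both legs are visible. They cannot both be present in $G$, since $uv$ lies on no triangle, so at least one is bad. By (F2) the link is then unique. Thus a bad edge is absent from the other graph, its apex is unique, and (C1) gives
$$x_{uv}\asymp x'_{uc}x'_{vc}.\tag{A.2}$$

Suppose the leg at $v$ is not bad. Then $vc$ is an edge of $G$, and $uc$ is bad in $G'$. The apex $y$ of $uc$ is a common child of $u$ and $c$ in $G$. It must equal $v$, for otherwise $u,v,c,y$ is a four-cycle of $G$ through $uv$. Hence
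$$u\to v\leftarrow c\ \text{ in }G,\qquad u\to c\leftarrow v\ \text{ in }G'.\tag{A.3}$$
In particular, the leg at the tail of a bad edge is always bad. Call a bad edge a *swap* if the leg at its head is not bad. In (A.3), both $u\to v$ and $u\to c$ are swaps.

*Step 2: every bad edge is a swap.* Let $v_0\to v$ be a bad edge that is not a swap. Define $v_{i+1}$ recursively as the apex of $vv_i$. By Step 1, the edges $v\to v_i$ for $i\ge1$ are all bad, and the edges $vv_i$ belong alternately to the two graphs. Let $y_i$ be the weight of $vv_i$ and $z_i$ the weight of the leg $v_i\to v_{i+1}$. By (A.2), $y_i\asymp y_{i+1}z_i\lesssim y_{i+1}$.

Let $v_m=v_i$, with $i<m$, be the first repetition. A bad edge belongs to only one graph, so $m-i$ is even. Since $v_0\to v$ and $v\to v_m$, we have $i\ge1$. Also $v_{i-1}\ne v_{m-1}$ by minimality of $m$. From $y_i=y_m$ we get $y_{m-1}\asymp y_m$, and so $z_{m-1}\asymp1$.

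The link $v_{i-1}\to v_i\leftarrow v_{m-1}$ is therefore visible in the graph containing $v\to v_i$. By (F4), the other graph contains the path $v_{i-1}-v_i-v_{m-1}$ or a link of $\{v_{i-1},v_{m-1}\}$. That graph also contains the different path $v_{i-1}-v\to v_{m-1}$, whose edges are bad. The two paths form a short cycle, contradicting (F2).

*Step 3: there are no swaps.* Consider (A.3), and put $\ell=\ell^v$ and $\ell'=\ell'^c$. Let $z\neq u$ lie in both $\{v\}\cup\mathrm{Pa}(v)$ and $\{c\}\cup\mathrm{Pa}'(c)$. By (F2), the pair $\{u,z\}$ has exactly one link in each graph, so
$$|\ell_u\ell_z-\ell'_u\ell'_z|\le2\lambda.\tag{A.4}$$
Both $|\ell_u|$ and $|\ell'_u|$ are $\gg\lambda$. Taking $z=v$ and $z=c$ shows that $\xi=\ell'_u/\ell_u$ satisfies $|\xi|\asymp1$, and that $x_{cv}\asymp x'_{cv}\asymp1$.

We claim that every $z\in\mathrm{Pa}(v)\setminus\{u,c\}$ with $x_{zv}\asymp1$ lies in $\mathrm{Pa}'(c)$.

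First suppose that $z\to v$ is not bad. Then $z-v-c$ has weight $\asymp1$ in both graphs and is a collider only in $G$. Lemma A.1 gives $x_{zc}+x'_{zc}\asymp1$. If $zc$ is an edge of $G$, it lies on a triangle and is not bad. So in any case $z$ and $c$ are adjacent in $G'$. By (F3) applied to $u\to v\leftarrow z$, the pair $\{u,z\}$ has a link in $G'$. This link must be the path $u\to c-z$, because $uc$ lies on no short cycle. Hence $z\to c$ in $G'$.

Now suppose that $z\to v$ is bad. By Step 2 it is a swap. Its apex $\tilde c$ is therefore a parent of $v$ in $G$, through an edge that is not bad and has weight $\asymp1$. If $\tilde c\ne c$, the previous paragraph, applied to each of the two swaps, gives both $\tilde c\to c$ and $c\to\tilde c$ in $G'$. So $\tilde c=c$, and the claim follows.

By the claim, its mirror image and (A.4), we have $\ell_z=\xi\ell'_z+o(1)$ for all $z\ne u$. That is, $\ell-\xi\ell'=s\,e_u+o(1)$ for some scalar $s$. The normal equations give $(\hat\Sigma\ell)_u=(\hat\Sigma\ell')_u=0$, so $s\to0$. They also give $(\hat\Sigma\ell)_c=0$ and $(\hat\Sigma\ell')_c=\hat\sigma'_c\asymp1$. Hence $\xi\to0$, a contradiction. ∎

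Call a path $u-w-v$ of $G$ *firm* if $x_{uw}x_{wv}\gg\lambda+x_{uv}$. The two lemmas show that within $U_3$:

**(S)** The graphs have the same visible edges, with weights of the same order. Every firm path is a path of $G'$, and is a collider in both graphs or in neither.

Lemma A.2 and (S) rule out a failure of part 1 or part 2. It remains to treat part 3.

Write $\delta_v=\hat\Sigma_{tv}$. By (C2) with $u=t$,
$$\delta_v=\sum_{u\in\mathrm{Pa}(v)}\hat b_{uv}\delta_u+O(\lambda)\tag{A.5}$$
for mediators $v\in U_{10}$, and likewise in $G'$. If $|\delta_v|\gg\lambda$, then $v$ has a *dominant parent* $w$ in $G$, meaning that $x_{wv}|\delta_w|\gtrsim|\delta_v|$. In that case $|\delta_w|\gg\lambda$, so $w\notin N$.

**Lemma A.3.** *If $z\in N\cap\mathrm{Pa}(j)$ and $x_{zj}|\delta_j|\gg\lambda$, then $z\to j$ in $G'$.*

*Proof.* Follow dominant parents back from $j$ until reaching a vertex $y_0$ that is not a child of $z$. Since $y_0\notin N$, it is neither $z$ nor a parent of $z$. We obtain a path $y_0\to\dots\to y_m=j$ of $G$ with weight $\gtrsim|\delta_j|$, in which $y_1,\dots,y_m$ are children of $z$, and $y_0\neq z$ is not adjacent to $z$. Any such path lies in $U_3$. Choose a shortest one.

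Each subpath $y_{i-1}\to y_i\to y_{i+1}$ is visible. It is also firm, since otherwise $y_i$ could be skipped without lowering the order of the weight. By (S), none of these subpaths is a collider in $G'$.

Let $W_i$ be $x_{zy_i}$ times the weight of $y_0\to\dots\to y_i$. Then $W_0=0$ and $W_m\gg\lambda$. Let $i$ be the largest index with $W_i\gg W_{i-1}$. Then $W_i\gtrsim W_m\gg\lambda$, and so
$$x_{zy_i}x_{y_{i-1}y_i}\gg\lambda+x_{zy_{i-1}} .$$
Thus $z\to y_i\leftarrow y_{i-1}$ is firm, and is a collider in $G'$. The non-colliders along the path now force $y_i\to\dots\to y_m=j$ in $G'$. So $z$ is an ancestor of $j$ in $G'$, and the visible edge $zj$ points to $j$. ∎

Suppose now that $|\delta_j|\,\|\ell^j-\ell'^j\|_\infty\gg\lambda$. Use (A.1) to compare both regressions with the regression on $\mathrm{Pa}(j)\cap\mathrm{Pa}'(j)$. Together with (S), this gives an edge $uj$ that has opposite orientations in the two graphs and satisfies
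$$x_{uj}|\delta_j|\gg\lambda.\tag{A.6}$$
In particular $|\delta_j|\gg\lambda$. Let $w$ be a dominant parent of $j$, and put $x=x_{wj}$. Then $x\gtrsim x|\delta_w|\gtrsim|\delta_j|\gg\lambda$, so $wj$ is an edge of $G'$.

Let $Z$ be the set of common neighbours of $w$ and $j$ in $G$. For $z\in Z$ we cannot have $w\to z$, since $w\notin N$ would then be a common parent of $j$ and its neighbour $z$. So $z\to w$, and $z\to j$ by acyclicity. Therefore $Z\subseteq N\cap\mathrm{Pa}(j)$.

*Case 1: $w\to j$ in $G'$.* The path $w-j-u$ is a collider in exactly one graph, and it is visible by (A.6). By (S) it is not firm, so $u\in Z$. Lemma A.3 then gives $u\to j$ in both graphs, a contradiction.

*Case 2: $j\to w$ in $G'$.* If $z\in\mathrm{Pa}(j)\setminus(Z\cup\{w\})$, then $x_{zj}\lesssim\lambda/x$. Otherwise $z\to j\leftarrow w$ would be firm without being a collider in $G'$. Similarly, if $z\in\mathrm{Pa}'(w)\setminus(Z\cup\{j\})$, then $x'_{zw}\lesssim\lambda/x$. Otherwise $z-w\to j$ would be a firm path of $G$ that is a collider only in $G'$.

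Since $|\delta_z|\le\lambda$ on $Z$, equation (A.5) gives
$$\delta_j=\hat b_{wj}\,\delta_w+O(\lambda/x),\qquad \delta_w=\hat b'_{jw}\,\delta_j+O(\lambda/x).$$
As $|\delta_w|\gg\lambda/x$, it follows that $\lambda/x\to0$ and
$$\hat b_{wj}\,\hat b'_{jw}\to1.\tag{A.7}$$

Let $z\in Z$ have $x_{zj}\asymp1$. By Lemma A.3, $z\to j\to w$ in $G'$. The visible collider $z\to j\leftarrow w$ of $G$ is therefore not firm, so $zw$ is visible. By (S) and acyclicity, $z\to w$ in $G'$.

Put $D=\mathrm{Pa}(j)\cap\mathrm{Pa}'(w)$. We have shown that in the regression of $X_j$ on $\mathrm{Pa}(j)$, all coefficients outside $D\cup\{w\}$ tend to zero. In the regression of $X_w$ on $\mathrm{Pa}'(w)$, the same holds outside $D\cup\{j\}$, because $Z\subseteq\mathrm{Pa}(j)$. By (A.1),
$$\hat b_{wj}\,\hat b'_{jw}=\hat\rho_{jw|D}^{\,2}+o(1)\le1-(2\kappa)^{-2}+o(1).$$
This contradicts (A.7) and completes the proof. ∎

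### A.2. Proof of Theorem 4.1

Until the last step, constants do not depend on $A$.

*Concentration.* For $v\in V$, Assumptions 2.2 and 2.3 give $\sigma_v^2\in[1/\kappa,\kappa]$ and bounded coefficients $b_{uv}$, $u\in V$. Each population residual on the covariates is a linear combination of independent errors and has bounded variance. It therefore has bounded sub-Gaussian norm.

Let $\mathbb X$ be the data matrix of these residuals. Then $n\hat\Sigma=\mathbb X^T\mathbb X-\sum_i(\mathbb X^Tf_i)(\mathbb X^Tf_i)^T$, for at most $t$ orthonormal vectors $f_i$ independent of $\mathbb X$. Bernstein's inequality, the sub-Gaussian tail bound and a union bound give $\|\hat\Sigma-\Sigma\|_{\max}\le Cr_n$ with probability at least $1-\alpha$. We work on this event. For small $c_0$, it implies the eigenvalue hypothesis of Theorem 5.1.

*Screening.* Let $\ell_0^v=(e_v-\sum_{u\in V}b_{uv}e_u)/\sigma_v$, so that $\Omega=\sum_{v\in V}\ell_0^v(\ell_0^v)^T$. The population regression of a mediator on the rest of $V$ is supported on its moral neighbours, of which there are at most $q^2$. The coefficient error $f$ in Step 1 of the algorithm is therefore $2q^2$-sparse. Comparing residual sums of squares gives $f^T\hat\Sigma f\le Cr_n\|f\|_2$.

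Hence $|\hat\Omega_{uv}-\Omega_{uv}|\le Cr_n$ for $u\neq v$. For large $A$, the graph $H$ joins only moral neighbours.

Every edge $u\to v$ of $G_0$ satisfies $|b_{uv}|\le C|\Omega_{uv}|$. If the edge lies on no triangle, this holds because $\Omega_{uv}=-b_{uv}/\sigma_v^2$. Otherwise apply Assumption 2.4 with $S$ the set of the other moral neighbours of $v$. Edges of $G_0$ that are missing from $H$ thus have weight at most $CAr_n$.

*Admissibility.* For $\Delta\ge0$, let $G^\Delta$ consist of the edges of $G_0[U_{12}]$ that lie in $H$ and have weight above $\Delta$. Give it the true causal order. Put $\tau=Ar_n+\Delta$. For mediators $v\in U_{11}$, every omitted parent has weight at most $C\tau$. So (A.1) gives
$$\|\ell^v-\ell^v_0\|_\infty\le C\tau.\tag{A.8}$$

For distinct $u,v\in U_{10}$, at most $q+1$ terms contribute to $\Omega_{uv}=\sum_c\ell^c_{0,u}\ell^c_{0,v}$. A term with $c\notin U_{11}$ involves an edge missing from $H$, and is at most $C\tau$ in absolute value. This gives (C1) with tolerance $C\tau$. Condition (C2) follows from (A.8), since $(\Sigma\ell_0^v)_u=0$ when $u$ precedes $v$. Condition (C3) follows from (A.8) and Assumption 2.4. Hence $G^\Delta$ is $C\tau$-admissible.

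*Coverage.* Take $\Delta=0$. By (2.1) and (A.8), both $|\hat\beta_{G^0}-\theta_{jp}|$ and $|\hat\theta_{tj}-\theta_{tj}|$ are at most $CAr_n$. For large $A$ we have $CAr_n\le\lambda$. So $G^0$ is $\lambda$-admissible and $\eta_j\in J_j$.

*Length.* Take $\Delta=\Delta_j$. Let $N$ be the set of mediators in $U_{12}$ that are not descendants of $t$ in $G_0$. This set is closed under taking parents, and $\Sigma_{tv}=0$ on it. Every treated triangle at $j$ has lost an edge in $G^{\Delta_j}$.

Part 3 of Theorem 5.1 therefore applies, with tolerance $C(r_n+\Delta_j)$, to $G^{\Delta_j}$ and any $\lambda$-admissible $G'$. In any candidate, the parents of $j$ are moral neighbours of $j$ in $G_0$. Hence
$$|\hat\theta_{tj}|\,|\hat\beta_{G'}-\hat\beta_{G^{\Delta_j}}|\le C(r_n+\Delta_j)(r_n+\gamma_j),\qquad |\hat\beta_{G'}|\le C(r_n+\gamma_j).$$
The set attached to $G'$ in Step 4 lies within $\lambda(|\hat\theta_{tj}|+|\hat\beta_{G'}|+\lambda)$ of $\hat\theta_{tj}\hat\beta_{G'}$. This proves (4.1). ∎

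### A.3. Proof of Theorem 4.2

Label $\{j,u\}=\{v,w\}$ so that $v\to w$ in $G$. Put coefficient $1/2$ on each edge of the path from $t$ to $z$, and set
$$X_v=\tfrac12X_z+\epsilon_v,\qquad X_w=\tfrac{1-h}2X_z+hX_v+\epsilon_w,\qquad X_p=\tfrac14X_u+\epsilon_p .$$
All other coefficients are zero. The errors are standard normal, except that $\sigma_w^2=1-h^2$.

Given $X_z$, the pair $(X_v,X_w)$ has equal means, unit variances and correlation $h$. Exchanging $v$ and $w$ in the first two equations and in the error variances therefore gives a second model with the same distribution. In both models $\theta_{tj}=2^{-d-1}$. The effect $\theta_{jp}$ is $h/4$ in one and $0$ in the other. Also $\Delta_j\le h$.

Both models lie in $\mathcal M$. The coefficient matrix has row sums at most $1$ and column sums at most $3/4$, so its spectral norm is at most $\sqrt3/2$. The eigenvalues of $\Sigma$ thus lie in $[1/5,56]$.

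The only cycle within $V$ is the triangle. Conditioning on variables of $V$ outside it only changes the variance of $X_z$, which stays in $[1,4/3]$. Under any such conditioning, direct calculation gives
$$\rho_{zv}=\rho_{zw}\ge5^{-1/2},\qquad\rho_{vw}\ge\tfrac15,\qquad\rho_{zw|v}=\rho_{zv|w}\ge\tfrac14,\qquad\rho_{vw|z}=h .$$
All path weights are at most one. Given $z$, the only open path between $v$ and $w$ is the edge of weight $h$. So Assumption 2.4 holds.

With probability at least $1-2\alpha$, an honest interval thus contains both $0$ and $2^{-d-3}h$. ∎

### A.4. Proof of Theorem 4.3

*Upper bound.* By construction, $|\hat\eta_j-\eta_j|\le\min(|\eta_j|,|I_j|)$. By (2.1), $|\eta_j|\le C|\theta_{tj}|\gamma_j$. Use this bound when $|\theta_{tj}|\le r_n$, and use (4.1) otherwise. For anchored $j$, both cases give
$$|\hat\eta_j-\eta_j|\le Cr_n(|\theta_{tj}|+\gamma_j).$$
The spectral bound gives $\sum_j\theta_{tj}^2\le\kappa^4$ and $\sum_{u\in M}g_u^2\le\kappa^2$. Since $g_t=0$ and each mediator enters at most $q^2+1$ of the maxima $\gamma_j$, we have $\sum_j\gamma_j^2\le(q^2+1)\kappa^2$. Squaring and summing proves part 1.

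*Lower bound.* Put $h^2=\log p/(200n)$ and $s=\lfloor1/(16h^2)\rfloor$. Then $1/32\le sh^2\le1/16$, and $s\le n\le\sqrt p$ for large $n$.

We use the sparse Varshamov–Gilbert lemma (Rigollet and Hütter, 2023, Chapter 4). For $1\le s\le|M|/8$, it provides $K$ vectors $\omega\in\{0,1\}^M$ with $s$ ones each, pairwise Hamming distance at least $s/2$, and $\log K\ge\frac s8\log(1+\frac{|M|}{2s})$. For large $n$, this gives $\log K\ge s\log p/24$.

For each $\omega$, let $X_j=h\omega_jX_t+\epsilon_j$ and $X_p=h\sum_j\omega_jX_j+\epsilon_p$, with standard normal errors and no other edges. The coefficient matrix has spectral norm at most $1/2$, and $G_0$ has no cycles. So these models satisfy all the conditions.

Here $\eta=h^2\omega$, so distinct effect vectors are at distance at least $h^2\sqrt{s/2}\ge h/8$. The Kullback–Leibler divergence of each sample distribution from the standard normal one is
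$$\tfrac n2(2sh^2+s^2h^4)\le 2nsh^2=s\log p/100 .$$
By Fano's inequality, every estimator has error at least $h/16$ under one of these models, with probability at least $0.76-\log2/\log K\ge1/2$. Finally, $16\sqrt{200}<250$. ∎

### A.5. Proof of Proposition 4.1

The coverage argument in A.2 applies with $V$ in place of the local sets. A globally admissible graph restricts to an admissible candidate for each $j$, so the length bound also carries over.

Under the lower bound on the weights, all edges of $G_0$ lie in $H$, and $G_0$ is globally admissible. Let $G'$ be another globally admissible graph, and apply Theorem 5.1 at every mediator. By part 1, $G'$ contains the skeleton of $G_0$, and its other edges have fitted weight $O(r_n)$. By part 2, every unshielded two-edge path of $G_0$ centred at a mediator has the same collider status in $G'$. Paths centred at $t$ are colliders in neither graph.

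Deleting the extra edges thus gives a DAG with source $t$ that has the skeleton and v-structures of $G_0$. It is Markov equivalent to $G_0$ (Verma and Pearl, 1990). By (A.1), the deletion changes $\hat\beta_{G'}$ by $O(r_n)$. Replacing $\hat\Sigma$ by $\Sigma$, and allowing for the radius $\lambda$ in Step 4, adds a further $O(r_n)$. ∎
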